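\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\pa}{\mathrm{pa}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gb}{\overline{G}}
\newcommand{\cwsep}{\mathit{cwsep}}

\title{A short proof of the edge-removal theorem for triangle-free linear dynamic networks, with an exact certificate of correctness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a linear dynamic network has direct feedthroughs, cancellations can hide some of its links from a reconstruction method. For triangle-free networks, Dimovska and Materassi proposed to detect this by counting the edges that three Wiener filter tests remove from each triangle of a candidate graph. Their main theorem asserts that a single removal is always correct, and that multiple removals always include a true edge. Its proof relies on a strengthened form of two earlier theorems. We give a short, self-contained proof of the first assertion, in which all three tests are read off from one scalar orthogonal projection per node. The second assertion is false as stated, even for a tree with four nodes. We determine exactly when it holds, and we show that a change of quantifier yields the intended guarantee: the output is certified if and only if it is the true skeleton.
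\end{abstract}

\section{Introduction}

The topology of a network of strictly causal linear systems can be recovered from its outputs by Granger causality \citep{Gra69,MS12}. Direct feedthroughs make the task harder, since networks with different skeletons may then have the same output spectrum. The Mixed Delay (MD) algorithm of \citet{DM17} gives a one-sided guarantee in this setting: it may miss an edge, but it never reports a spurious one (see also \citealp{DM21}).

For triangle-free networks, \citet{DM20} go further. They start from a graph $\Gb$ lying between the skeleton and the moral graph, and they prune its triangles with a local version of the MD tests, called MD+. Their main result (Theorem~2 there) makes two assertions about each triangle of $\Gb$.
\begin{itemize}
\item[(T1)] If the triangle loses exactly one edge, that edge joins two coparents.
\item[(T2)] If it loses several edges, one of them belongs to the true skeleton.
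\end{itemize}
The substance of their proof is the claim that MD+ removes every spurious edge. This claim is not proved in that article. For it the reader is sent to Theorems~4.1 and~4.2 of \citet{DM17}, and must go through the proofs of those theorems to see that the separating sets can be chosen locally.

We replace this chain by one observation. The innovation of the noise at a node is also the error in predicting that node from its own past and its parents, and it is orthogonal to everything that comes earlier in the network. This gives explicit local separating sets for all three tests at once. The argument involves no d-separation, no analysis of paths, no spectral factorization and no formula for a Wiener filter. The only outside result it uses is the projection theorem in Hilbert space.

We obtain (T1) in full. Assertion (T2) cannot be proved as stated, because it is false. The original argument takes for granted that a triangle contains only one pair of coparents. We prove (T2) under that tacit hypothesis, as a case of an exact count of false negatives. We also prove a version that needs no added hypothesis, and this version gives the certified-or-flagged alternative that (T2) was meant to provide.

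The ingredients are classical. Predicting through the noise innovation is standard in system identification \citep{Lju99}, and \citet{MS12} treat one-step prediction in strictly causal networks. Ordering simultaneous samples is the device of recursive autoregressions \citep{Sim80}. Separating two nodes by the parents of the later one is the idea behind the PC algorithm \citep{SGS00} and its time series versions \citep{Run20}. The step from the removal of spurious edges to (T1) is due to \citet{DM20}. For static acyclic models, \citet{ZS08} showed that failures of faithfulness away from triangles are detectable, and our certificate is in that spirit. Our claim of simplicity refers to the argument as \citet{DM20} present it. We did not have access to the full texts of \citet{DM17,DM21}, and we claim no priority for the removal property itself.

Section~\ref{sec:prelim} fixes the model and the tests. Section~\ref{sec:counter} refutes (T2). Section~\ref{sec:main} contains the proof and the corrected algorithm, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:concl} concludes.

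\section{Preliminary notions}\label{sec:prelim}

\subsection{Graph theory concepts}

Let $G$ be a directed graph on $\{y_1,\dots,y_n\}$, possibly with cycles, and let $\pa(y_j)$ be the set of parents of $y_j$.

\begin{dfn}[Skeleton, coparents, moral graph]
The \emph{skeleton} of $G$ joins two distinct nodes when one is a parent of the other. Its edges are called \emph{true}. Two nodes are \emph{coparents} when both are parents of a third node. The \emph{moral graph} consists of the true edges and the \emph{coparent edges}, which join coparents.
\end{dfn}

If the skeleton has no triangle, no edge is both true and a coparent edge. An undirected graph is a \emph{lower bound} for another on the same nodes, and the second is an \emph{upper bound} for the first, when every edge of the first belongs to the second.

\subsection{Linear Dynamic Influence Models}

\begin{dfn}[LDIM]
A \emph{Linear Dynamic Influence Model} is a system
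\[
y=e+H(z)y,
\]
where $H$ is a real-rational $n\times n$ transfer matrix and $e$ is a zero-mean wide-sense stationary process with real-rational, diagonal power spectral density $\Phi_e$. Its graph has the edge $y_i\to y_j$ exactly when $H_{ji}\neq0$. The LDIM is \emph{triangle-free} if its skeleton has no triangle, and \emph{unidirectional} if its graph has no cycle of length two.
\end{dfn}

We use the usual conventions for causal Wiener filtering in these models \citep{MS12,MS19}. The matrices $H$ and $T=(I-H)^{-1}$ are causal and stable, so that $y=Te$. The density $\Phi_e$ is positive definite on the unit circle, so that Wiener filters are unique. Like \citet{DM20}, we exclude algebraic loops: the edges with $H_{ji}(\infty)\ne0$ form no directed cycle. Hence the nodes can be numbered so that
\begin{equation}\label{eq:order}
H(\infty)\text{ is strictly lower triangular, and therefore }T(\infty)\text{ is lower triangular.}
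\end{equation}
This numbering is used only in proofs. The tests do not know it.

\subsection{Wiener separation and the edge-removal tests}

Write $z^{-1}u$ for the process $u$ delayed by one step. For a set $S$ of processes, put
\[
L(S)=\overline{\operatorname{span}}\,\{u(t):u\in S,\ t\le0\},
\]
the closure being taken in mean square.

\begin{dfn}[Causal Wiener separation]
The \emph{causal Wiener estimate} of $x$ from $S\cup\{u\}$ is the orthogonal projection of $x(0)$ on $L(S\cup\{u\})$. Its $u$ component is \emph{strictly causal} if the projection lies in $L(S\cup\{z^{-1}u\})$. Its $u$ component is \emph{zero} if the projection lies in $L(S)$, and we then write $\cwsep(x,S,u)$.
\end{dfn}

In the input sets that we construct, no node appears both delayed and undelayed. The filter is then unique, and these are literally properties of its entry for $u$.

Fix an undirected graph $\Gb$, and let $N(y_k)$ be the set of neighbors of $y_k$ in $\Gb$. For an edge $\{y_i,y_j\}$ of $\Gb$, put $U=N(y_i)\cup N(y_j)$, and note that $y_i,y_j\in U$. Call $S$ \emph{admissible} if $S\subseteq(U\setminus\{y_i,y_j\})\cup z^{-1}U$. The tests of \citet{DM20} are as follows.
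\begin{description}
\item[\texttt{MD1+}] For some admissible $S$, the estimate of $y_j$ from $S\cup\{y_i\}$ has a strictly causal $y_i$ component.
\item[\texttt{MD2+}] For some admissible $S$ not containing $z^{-1}y_i$, we have $\cwsep(y_j,S,z^{-1}y_i)$.
\item[\texttt{MD3+}] For some admissible $S$ not containing $z^{-1}y_j$, we have $\cwsep(y_i,S,z^{-1}y_j)$.
\end{description}
An edge is \emph{removed} if it lies in a triangle of $\Gb$ and passes all three tests. Neighbors and triangles always refer to $\Gb$ before any removal. A removed true edge is a \emph{false negative}.

\section*{Certification Problem}

Given a graph $\Gb$ between the skeleton and the moral graph of a triangle-free LDIM, decide from the removals whether the remaining graph is the skeleton.

\section{Counterexample to the assertion on multiple removals}\label{sec:counter}

Take $\Phi_e=I$ and
\begin{equation}\label{eq:star}
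y_1=e_1,\qquad y_2=e_2,\qquad y_3=e_3,\qquad y_4=y_1+y_2+y_3+e_4 .
\end{equation}
This LDIM is unidirectional and its skeleton is a star. Let $\Gb$ be its moral graph, which is complete. The processes $y_1,y_2,y_3$ are mutually uncorrelated, so each pair of them passes all three tests with $S=\emptyset$. The triangle $\{y_1,y_2,y_3\}$ therefore loses three edges, none of which is true. This refutes (T2).

In fact no true edge is removed anywhere. Consider $\{y_k,y_4\}$ with $k\le3$, let $S$ be admissible, and let $s$ be the sum of its $a$ undelayed members, $0\le a\le 2$. Since $y$ is white, samples at negative times do not affect the estimates. The estimate of $y_4$ from $S\cup\{y_k\}$ is $y_k(0)+s(0)$, and that of $y_k$ from $S\cup\{y_4\}$ is $(y_4(0)-s(0))/(4-a)$. Thus \texttt{MD1+} fails in either direction. The remaining graph is exactly the skeleton, although (T2) would declare it wrong.

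\section{Main Results}\label{sec:main}

The first two lemmas hold whether or not the skeleton has triangles. With the numbering \eqref{eq:order}, define
\[
Z_j=\{z^{-1}y_j\}\ \cup\ \{y_k: y_k\in\pa(y_j),\ k<j\}\ \cup\ \{z^{-1}y_k: y_k\in\pa(y_j),\ k>j\}.
\]
Say that $y_k(t)$ \emph{precedes} $y_j(0)$ if $t<0$, or if $t=0$ and $k<j$. All the samples spanning $L(Z_j)$ precede $y_j(0)$.

\begin{lem}[Innovation of a node]\label{lem:innov}
We can write $y_j(0)=m_j+\eps_j$, where $m_j\in L(Z_j)$ and $\eps_j$ is orthogonal to every sample that precedes $y_j(0)$.
\end{lem}

\begin{proof}
Let $p_j$ be the projection of $e_j(0)$ on the closed span of $\{e_j(t):t<0\}$, and put
\[
\eps_j=e_j(0)-p_j,\qquad m_j=(Hy)_j(0)+p_j .
\]
The entry $H_{jk}$ vanishes unless $y_k\in\pa(y_j)$, and it is strictly causal for $k\ge j$. Hence $(Hy)_j(t)\in L(Z_j)$ for all $t\le0$. It follows that $e_j(t)=y_j(t)-(Hy)_j(t)\in L(Z_j)$ for $t<0$. So $p_j$ and $m_j$ lie in $L(Z_j)$.

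The variable $\eps_j$ is orthogonal to $e_j(t)$ for $t<0$ by construction, and to all samples of the other noises because $\Phi_e$ is diagonal. Since $y=Te$, with $T$ causal and $T(\infty)$ lower triangular, every sample preceding $y_j(0)$ lies in the closed span of those noise samples.
\end{proof}

\begin{lem}[Spurious edges pass the tests]\label{lem:pass}
If $\Gb$ is an upper bound for the skeleton, every edge of $\Gb$ that is not true passes \texttt{MD1+}, \texttt{MD2+} and \texttt{MD3+}, for either order of its endpoints.
\end{lem}

\begin{proof}
Let $\{y_i,y_j\}$ be such an edge. All parents of $y_j$ lie in $U$, and $y_i$ is not among them. So $Z_j$ is admissible and contains neither $y_i$ nor $z^{-1}y_i$. By Lemma~\ref{lem:innov}, $\eps_j$ is orthogonal to $M=L(Z_j\cup\{z^{-1}y_i\})$. The projection of $y_j(0)$ on $M$ is therefore $m_j\in L(Z_j)$, which is \texttt{MD2+}. Exchanging $i$ and $j$ gives \texttt{MD3+}.

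For \texttt{MD1+}, name the endpoints so that $i<j$. Then also $\eps_j\perp y_i(0)$. The estimate of $y_j$ from $Z_j\cup\{y_i\}$ is thus still $m_j$, whose $y_i$ component is zero and hence strictly causal. For the other direction, take the admissible set $S=(Z_j\setminus\{z^{-1}y_j\})\cup\{z^{-1}y_i\}$. Then
\[
L(S\cup\{y_j\})=M+\mathbb{R}\,y_j(0)=M\oplus\mathbb{R}\,\eps_j .
\]
As $y_i(0)\perp\eps_j$, the projection of $y_i(0)$ on this orthogonal sum lies in $M=L(S\cup\{z^{-1}y_j\})$. So its $y_j$ component is strictly causal.
\end{proof}

We can now prove the main result. Part (a) is (T1). Parts (b) and (c) are the valid forms of (T2).

\begin{thm}\label{thm:main}
Consider a triangle-free LDIM, and let $\Gb$ be an upper bound for its skeleton and a lower bound for its moral graph. If a triangle of $\Gb$ has $c$ coparent edges and $r$ removed edges, then $1\le c\le r$, and exactly $r-c$ of its removals are false negatives. Consequently:
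\begin{itemize}
\item[(a)] If a triangle loses exactly one edge, that edge is a coparent edge and the other two are true.
\item[(b)] If a triangle with only one coparent edge loses several edges, one of them is a false negative.
\item[(c)] If every triangle through a given removed edge loses several edges, one of the removals in those triangles is a false negative.
\end{itemize}
\end{thm}

\begin{proof}
Each edge of $\Gb$ is either true or a coparent edge, and not both. The three edges of a triangle cannot all be true, so $c\ge1$. The $c$ coparent edges are removed by Lemma~\ref{lem:pass}, and the other $r-c$ removed edges are true. This proves the count, and with it (a) and (b).

In (c), if the given edge is true, it is itself a false negative. Otherwise its endpoints have a common child. With that child they form a triangle of $\Gb$ having $c=1$, and (b) applies.
\end{proof}

The proof of the theorem is now complete. It did not use unidirectionality. It would also be unaffected if the tests were allowed more sets $S$, since Lemma~\ref{lem:pass} would remain true.

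To turn the theorem into an algorithm, one must compute a suitable $\Gb$. This is Lemma~1 of \citet{DM20}. For completeness we include the standard argument through the inverse spectrum (\citealp{Dah00,MS12}; see \citealp{NZZZ21} for the static case).

\begin{lem}[Initial graph]\label{lem:moral}
In a unidirectional triangle-free LDIM, join $y_i$ and $y_j$ when the non-causal Wiener filter estimating $y_j$ from all other nodes has a nonzero $y_i$ component. The resulting graph is an upper bound for the skeleton and a lower bound for the moral graph.
\end{lem}

\begin{proof}
Put $A=I-H$ and $K=\Phi_y^{-1}=A^*\Phi_e^{-1}A$. Since $K\Phi_y=I$, the process $y_j+\sum_{i\ne j}(K_{ji}/K_{jj})y_i$ is uncorrelated with every $y_i$, $i\neq j$. The components of the filter are therefore $-K_{ji}/K_{jj}$. In the sum
\[
K_{ji}=\sum_k A_{kj}^*A_{ki}/\Phi_{e_k},
\]
the $k$th term is a nonzero rational function exactly when $y_i,y_j\in\{y_k\}\cup\pa(y_k)$. For a pair outside the moral graph there is no such $k$. For a true edge there is exactly one, because a second would give a cycle of length two or a triangle.
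\end{proof}

The following procedure is the Unidirectional Triangle-Free Skeleton Reconstruction (UTF-SR) algorithm of \citet{DM20} with a different last step. The original certifies its output only when \emph{every} triangle loses exactly one edge.

\begin{framed}
\noindent\textbf{UTF-SR with an exact certificate}
\begin{enumerate}
\item Compute $\Gb$ as in Lemma~\ref{lem:moral}.
\item Apply \texttt{MD1+}, \texttt{MD2+} and \texttt{MD3+} to each edge lying in a triangle of $\Gb$. Delete the edges that pass all three, and call the result $\widehat G$.
\item If each removed edge is the only removed edge of \emph{some} triangle of $\Gb$, output $\widehat G$ as certified. Otherwise output $\widehat G$ as flagged.
\end{enumerate}
\end{framed}

\begin{cor}\label{cor:cert}
For a unidirectional triangle-free LDIM, $\widehat G$ is a lower bound for the skeleton. It equals the skeleton if and only if it is certified.
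\end{cor}

\begin{proof}
Theorem~\ref{thm:main} applies by Lemma~\ref{lem:moral}. Each coparent edge of $\Gb$ lies in a triangle with a common child, so it is removed by Lemma~\ref{lem:pass}. Hence $\widehat G$ has only true edges. If it is certified, there is no false negative, by (a). If it is flagged, there is one, by (c).
\end{proof}

Any output accepted by the original rule is accepted by step~3. The original certificate is therefore sound, and only its flag can be mistaken.

\section{Examples}\label{sec:examples}

The first two examples show the two outcomes of the algorithm. The last two concern triangle-freeness and causality. The wording of Theorem~2 in \citet{DM20} leaves both to the context, and (T1) fails without either. In all four, $\Phi_e=I$.

\begin{example}[A certified output]
For the star \eqref{eq:star}, no entry of $\Phi_y^{-1}$ is zero, so step~1 returns the complete graph used in Section~\ref{sec:counter}. Each removed edge forms with $y_4$ a triangle whose other two edges stay. The output is certified, whereas the original rule flags it.
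\end{example}

\begin{example}[A flagged output]
Following \citet{DM20}, let
\[
y_4=e_4,\qquad y_1=2y_4+e_1,\qquad y_2=2y_1+e_2,\qquad y_3=2y_2-8y_4+e_3 .
\]
Here $\Gb$ is the four-cycle together with the coparent edge $\{y_2,y_4\}$. Since $y_3=4e_1+2e_2+e_3$ is uncorrelated with $y_4$, the true edge $\{y_3,y_4\}$ is removed. Its only triangle also loses $\{y_2,y_4\}$, so the output is flagged.
\end{example}

\begin{example}[A skeleton with a triangle]
Let $y_1=e_1$, $y_2=y_1+e_2$ and $y_3=y_2-y_1+e_3$, a case of the network in Section~3 of \citet{DM20}, and let $\Gb$ be its skeleton. The edge $\{y_1,y_3\}$ is removed, because its endpoints are uncorrelated. Each of the other two pairs has a nonzero entry in both $\Phi_y$ and $\Phi_y^{-1}$. Such a pair is correlated with or without conditioning on the third node, and so fails \texttt{MD1+}. Exactly one edge is removed, and it is not a coparent edge, since $y_3$ has no child.
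\end{example}

\begin{example}[Non-causal dynamics]
Let
\[
y_1=e_1,\qquad y_4=z^{-1}y_1+e_4,\qquad y_2=z^2y_4+e_2,\qquad y_3=y_2-zy_1+e_3 .
\]
The skeleton is a four-cycle. Let $\Gb$ be the moral graph, which contains the triangle $\{y_1,y_2,y_3\}$. The true edge $\{y_1,y_3\}$ is removed, because $y_3=z^2e_4+e_2+e_3$ is uncorrelated with $y_1$. The vectors $(y_1(t),y_4(t+1),y_2(t-1),y_3(t-1))$ are uncorrelated for different $t$. So in estimating $y_1$ from $S\cup\{z^{-1}y_2\}$, the coefficient of $y_2(-1)$ is $3/5$ if $y_3(-1)$ is available and $1/3$ otherwise. Likewise each of $y_2(0)$, $y_3(0)$ has coefficient $2/3$ in the estimate of the other. The edges $\{y_1,y_2\}$ and $\{y_2,y_3\}$ therefore stay, and the only removal in this triangle is a false negative.
\end{example}

\section{Conclusions}\label{sec:concl}

All three MD+ tests follow from the decomposition $y_j(0)=m_j+\eps_j$, which is obtained by projecting one noise on its own past. This gives a short and complete proof that a single removal from a triangle is correct. Several removals from one triangle need not indicate an error, because a triangle can contain several coparent edges. An error has occurred exactly when some removed edge is accompanied by another removal in every triangle through it. With this criterion, and with no additional filter computation, the algorithm certifies every correct output and flags every incorrect one.

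\end{document}
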